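# Nonlinear Craig Interpolants over Unbounded Domains: $d-1$ Square Roots Separate Disjoint Closed Semialgebraic Sets in Dimension $d$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Finding a Craig interpolant for two polynomial formulas over the reals amounts to separating two semialgebraic sets. On unbounded domains, polynomials cannot always do this. Wu et al. showed that adjoining $\sqrt{1+\|\mathbf x\|^2}$ is enough when the sets remain disjoint at infinity. We remove that assumption and determine the exact cost of doing so. Any two disjoint closed semialgebraic sets, one of which has dimension at most $d$ (where $d\ge1$), are separated by a polynomial in $\mathbf x$ and in $d-1$ square roots of positive polynomials. Such a function is a sum of $2^{d-1}$ terms $P\sqrt Q$. Both numbers are optimal in the worst case, the first even when nested roots and divisions are allowed. This is a sharp form of Mostowski's separation theorem. It yields an interpolant, with an exact sum-of-squares certificate, whenever the projections of the two formulas to their shared variables have disjoint closures.

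**Keywords:** Craig interpolation · Separating semialgebraic sets · Nash functions · Toric compactification · Sum-of-squares

## 1 Introduction

**Background.** An interpolant of two contradictory formulas $\phi$ and $\psi$ is a formula in their shared symbols that follows from $\phi$ and contradicts $\psi$. Verification tools use interpolants to summarize why an execution is impossible [15]. In nonlinear real arithmetic one usually looks for a single inequality $h(\mathbf x)>0$. The question is then which class of functions is certain to contain a suitable $h$.

In [8], Dai et al. computed nonlinear interpolants by semidefinite programming (SDP) for formulas without private variables. In [9], Gan et al. allowed private variables and proved that a polynomial $h$ exists under the Archimedean condition, which forces bounded domains. Without boundedness a polynomial separator may not exist. In [1], Acquistapace et al. described the obstructions and showed that polynomial separability is decidable.

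In [19], Wu et al. treated unbounded domains by homogenization. Let $T_1,T_2$ be the closures of the projections of $\phi,\psi$ to the shared variables. Their main theorem gives a separator
$$h_1(\mathbf x)+h_2(\mathbf x)\sqrt{1+\|\mathbf x\|^2},\qquad h_1,h_2\in\mathbb R[\mathbf x],\tag{1}$$
provided that the homogenized descriptions of $T_1$ and $T_2$ have no common point on the closed unit hemisphere. This excludes every pair with a common direction at infinity, even the half-planes $x_1\ge1$ and $x_1\le-1$.

In real algebraic geometry, Mostowski's theorem [16], [5, Thm. 2.7.7] separates any two disjoint closed semialgebraic sets by a finite sum $\sum P_i\sqrt{Q_i}$ with $Q_i>0$. Its usual proof spends one root on each inequality in a description of one of the sets. Bröcker's bounds on the length of such descriptions [6, 2] turn this into a bound depending only on the dimension. We recall that Bröcker also studied the least number of roots, under the name *Mostowski number*, although we have not been able to recheck that work. We know of no earlier upper bound linear in the dimension. In [17], Stengle stated, with an outline of proof, that $M+1$ summands do not suffice in dimension $1+2^M$. This lower bound is logarithmic in the dimension.

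**Contributions.** Let $d\ge1$ and $\min(\dim T_1,\dim T_2)\le d$. For instance, $d$ may be the number of shared variables.

1. If $T_1\cap T_2=\emptyset$, there is a separator with $d-1$ unnested square roots, and hence with $2^{d-1}$ summands (Theorems 1 and 2). Nothing is assumed at infinity. The counts do not depend on the number or degrees of the inequalities. The hypothesis is necessary for a continuous separator with a positive margin.
2. For every $d\ge2$, some disjoint closed pair in $\mathbb R^d$ needs $d-1$ roots, even with nesting and division (Theorem 3). Some such pair needs $2^{d-1}$ summands (Theorem 4).
3. As a routine consequence, we obtain sum-of-squares (SOS) certificates that are sound, and complete when $T_1\cap T_2=\emptyset$ (Theorem 5).

Thus with two shared variables one root is still enough, although its radicand must be adapted to the formulas (Example 1). With three or more, one root is not always enough. Where the hypothesis of [19] holds, the fixed template (1) remains the simpler choice.

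Like [19], we compactify and then separate compact sets by a polynomial. Our compactification is toric and draws on tropical geometry [4, 18]; see [14] for toric completions in real geometry. The main step colours the relevant boundary divisors with $d$ colours, so that one root serves many divisors at once. With $d-1$ roots, the compactified sets meet in finitely many points, and near each of these a linear form separates them.

**Organization.** Section 2 collects the tools and states the problem. Section 3 proves existence and Section 4 proves optimality. Section 5 gives the SOS certificates, and Section 6 concludes. Three lemmas are proved in Appendix A.

## 2 Preliminaries

Let $\mathbf x=(x_1,\dots,x_r)$, $[k]=\{1,\dots,k\}$ and $\rho=2+\|\mathbf x\|^2$. We write $\Sigma[\mathbf x]$ for the SOS polynomials, $\operatorname{cl}$ for Euclidean closure, $\mathbb T$ for the complex unit circle, and $e_l$ for the unit vectors. For an integer vector $\alpha$ we put $c^\alpha=\prod_l c_l^{\alpha_l}$. A function *separates* $T_1$ from $T_2$ if it is positive on $T_1$ and negative on $T_2$.

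### 2.1 Semialgebraic Sets

We use the Tarski–Seidenberg projection and transfer principles and the following facts from [5].

- **(F1)** A closed semialgebraic set is a finite union of sets $\{f_1\ge0,\dots,f_n\ge0\}$ with polynomials $f_i$ (Thm. 2.7.2).
- **(F2)** A continuous semialgebraic function $f$ on a closed semialgebraic set satisfies $|f|\le\rho^N$ for some $N$ (Prop. 2.6.2).
- **(F3)** If $f,g$ are continuous semialgebraic functions on a compact semialgebraic set and $f^{-1}(0)\subseteq g^{-1}(0)$, then $|g|^L\le C|f|$ for some $L$ and $C$ (Cor. 2.6.7).
- **(F4)** A semialgebraic set has the same dimension as its Zariski closure, and semialgebraic maps do not raise dimension (Sect. 2.8).

The next lemma is a version of results of Averkov and Bröcker [3, Props. 2.7–2.9], who use it to save one inequality in describing a set. We will use it to save one root.

**Lemma 1.** *Let $Z_1,Z_2\subseteq\mathbb R^n$ be compact semialgebraic sets with finite intersection $E$. Suppose that each point of $E$ has a neighbourhood $U$ such that some polynomial separates $(Z_1\cap U)\setminus E$ from $(Z_2\cap U)\setminus E$. Then some polynomial separates $Z_1\setminus E$ from $Z_2\setminus E$.*

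### 2.2 Fans

Our fans are complete rational polyhedral fans in $\mathbb R^k$ [7]. The primitive integer vectors on their rays are called *generators*. A fan is *unimodular* if the generators of each maximal cone form a basis of $\mathbb Z^k$. In that case, any assignment of integers to the generators extends to a function that is linear, with integer slope, on each maximal cone.

A fan is *projective* if there is a function $\eta$, linear with slope $\alpha_\sigma\in\mathbb Z^k$ on each maximal cone $\sigma$, such that
$$\langle\alpha_\sigma,v\rangle<\eta(v)\quad\text{for every generator }v\notin\sigma.\tag{2}$$

**Lemma 2.** *Let $\Gamma\subseteq\mathbb Z^k\setminus\{0\}$ be finite and contain the unit vectors. There are a projective unimodular fan and a colouring of its generators by $[k]$ such that:*

*(a) on each cone, each form $\langle\gamma,\cdot\rangle$ with $\gamma\in\Gamma$ is either nonnegative or nonpositive;*

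*(b) each maximal cone has exactly one generator of each colour;*

*(c) a generator that lies in an intersection $W$ of hyperplanes $\gamma^\perp$, $\gamma\in\Gamma$, has colour at most $\dim W$.*

### 2.3 Problem Description

Consider polynomial formulas over $\mathbb R$,
$$\phi(\mathbf x,\mathbf y)=\bigvee_a\bigwedge_i f_{a,i}(\mathbf x,\mathbf y)\ge0,\qquad \psi(\mathbf x,\mathbf z)=\bigvee_b\bigwedge_i g_{b,i}(\mathbf x,\mathbf z)\ge0.\tag{3}$$
A function $h(\mathbf x)$ is an *interpolant function* if $\phi\models h>0$ and $\psi\models h<0$. It has a *margin* if $\phi\models h\ge1$ and $\psi\models h\le-1$.

**Definition 1.** A *function with $m$ roots* is a function of the form
$$h(\mathbf x)=\sum_{I\subseteq[m]}h_I(\mathbf x)\prod_{j\in I}\sqrt{q_j(\mathbf x)},\qquad h_I\in\mathbb R[\mathbf x],\quad q_j\in1+\Sigma[\mathbf x].\tag{4}$$

Such a function is semialgebraic and analytic on $\mathbb R^r$, and it is a sum of $2^m$ terms $P\sqrt Q$. For fixed $q_1,\dots,q_m$, these functions form a ring. Template (1) is the case $m=1$, $q_1=1+\|\mathbf x\|^2$.

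**Problem 1.** Determine when $\phi$ and $\psi$ have an interpolant function of the form (4) with a margin, and how many roots and summands are needed in the worst case.

## 3 Existence of Interpolant

Section 3.1 separates two closed sets, first when both have dimension at most $d$ and then when only one does. Section 3.2 adds private variables.

### 3.1 Interpolant between $\phi(\mathbf x)$ and $\psi(\mathbf x)$

Until Theorem 1, let $T_1,T_2\subseteq\mathbb R^r$ be nonempty disjoint closed semialgebraic sets. Assume that $S=T_1\cup T_2$ has dimension at most $d$, where $d\ge1$. We begin with the rescaling that underlies the usual proof of Mostowski's theorem.

**Lemma 3.** *There are $k>d$ and $p_1,\dots,p_k\in\mathbb R[\mathbf x]$ with the following property. If $c_l=p_l+\mathrm i$ and $\theta=(c_l/|c_l|)_{l\in[k]}:\mathbb R^r\to\mathbb T^k$, then $\theta(T_1)$ and $\theta(T_2)$ have disjoint closures.*

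*Proof.* By (F1), $T_1=\{F\ge0\}$, where $F=\max_a\min_i f_{a,i}$ for finitely many polynomials $f_{a,i}$. Applying (F2) to $1/F$ on $T_2$ gives $\rho^NF\le-1$ on $T_2$. Let the $p_l$ be the polynomials $\rho^Nf_{a,i}$, with repetitions if needed to make $k>d$. The real part $\operatorname{Re}\theta_l=p_l/\sqrt{1+p_l^2}$ increases with $p_l$. Hence $\max_a\min_i\operatorname{Re}\theta_{a,i}$, a continuous function of $\theta$, is at least $0$ on $T_1$ and at most $-1/\sqrt2$ on $T_2$. ∎

The map $\theta$ uses $k$ roots. We now recover almost all of its limiting values from $d-1$ roots.

**The fan.** For each $I\subseteq[k]$ with $|I|=d+1$, the image of $S$ under $(p_l)_{l\in I}$ lies in a hypersurface, by (F4). So there is a nonzero complex polynomial $R_I$, in the variables indexed by $I$, with $R_I(c)=0$ on $S$. Regard its exponents as vectors in $\mathbb Z^k$.

Let $\Gamma$ consist of the unit vectors and all nonzero differences of two exponents of the same $R_I$. Fix a coloured fan as in Lemma 2 and a function $\eta$ as in (2). For a maximal cone $\sigma$, let $v_i$ be its generator of colour $i$, and let $\mu_1,\dots,\mu_k\in\mathbb Z^k$ be the basis dual to $v_1,\dots,v_k$.

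**The radicands.** For a positive integer $M$, define functions $\eta_0,\dots,\eta_{d-1}$, linear on each cone, by their values on the generators:
$$\eta_0(v)=2M\eta(v),\qquad \eta_j(v)=2M\eta(v)+\begin{cases}1&\text{if $v$ has colour $j$ or $d$,}\\0&\text{otherwise,}\end{cases}\quad(1\le j<d).\tag{5}$$
Let $\alpha_{j,\sigma}\in\mathbb Z^k$ be the slope of $\eta_j$ on $\sigma$, and put
$$A_j=\{\alpha\in\mathbb Z^k:\langle\alpha,v\rangle\le\eta_j(v)\text{ for all generators }v\}.$$
These sets are finite because the fan is complete. We take $M$ so large that
$$\alpha_{j,\sigma}\in A_j\quad\text{and}\quad\alpha_{0,\sigma}-\mu_i\in A_0\qquad\text{for all }\sigma,j,i.$$
This is possible: the required inequalities always hold for $v\in\sigma$, and by (2) they hold for $v\notin\sigma$ once $M$ is large.

Adding an integer linear form to $\eta$ preserves (2) and translates all $A_j$ and $\alpha_{j,\sigma}$ by the same vector. We may therefore assume $A_j\subseteq\mathbb N^k$. Define
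$$q_j=\sum_{\alpha\in A_j}|c^\alpha|^2=\sum_{\alpha\in A_j}\prod_{l=1}^k(1+p_l^2)^{\alpha_l}\ \in\ 1+\Sigma[\mathbf x]\qquad(0\le j<d).$$
We will not take the square root of $q_0$.

**The compactification.** Let $\Phi:\mathbb R^r\to\mathbb C^n$ have the coordinates
$$\theta_l^2=\frac{c_l^2}{1+p_l^2}\ \ (l\in[k]),\qquad \frac{c^\alpha\,\overline{c^\beta}}{q_0}\ \ (\alpha,\beta\in A_0),\qquad \frac{c^\alpha}{\sqrt{q_j}}\ \ (1\le j<d,\ \alpha\in A_j).\tag{6}$$
All have modulus at most $1$. Thus $Z_1=\operatorname{cl}\Phi(T_1)$ and $Z_2=\operatorname{cl}\Phi(T_2)$ are compact semialgebraic subsets of $\mathbb C^n=\mathbb R^{2n}$. Put $Z=Z_1\cup Z_2$.

Fix a maximal cone $\sigma$ and set $t_i=c^{-\mu_i}$. Then
$$c^{-\gamma}=\prod_{i=1}^k t_i^{\langle\gamma,v_i\rangle}\qquad(\gamma\in\mathbb Z^k).\tag{7}$$
For $\alpha\in A_j$, it follows that $c^\alpha=c^{\alpha_{j,\sigma}}m_{j,\alpha}(t)$, where $m_{j,\alpha}$ is a monomial with nonnegative exponents. This monomial is $1$ when $\alpha=\alpha_{j,\sigma}$. Put $N_j(t)=\sum_{\alpha\in A_j}|m_{j,\alpha}(t)|^2\ge1$. The coordinates (6) become
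$$\theta_l^2,\qquad \frac{m_{0,\alpha}(t)\,\overline{m_{0,\beta}(t)}}{N_0(t)},\qquad \theta^{\alpha_{j,\sigma}}\frac{m_{j,\alpha}(t)}{\sqrt{N_j(t)}}.\tag{8}$$
So $\Phi=G_\sigma(t,\theta)$ for a continuous map $G_\sigma$ defined on all of $\mathbb C^k\times\mathbb T^k$.

Among the coordinates of the second kind are $a_\sigma=1/N_0(t)$ and $b_{\sigma,i}=t_i/N_0(t)$. We regard them as coordinate functions on $\mathbb C^n$. On the relatively open set
$$Z^\sigma=\{\zeta\in Z:a_\sigma(\zeta)\ne0\},$$
the formula $t_i=b_{\sigma,i}/a_\sigma$ extends $t$ continuously.

The sets $Z^\sigma$ cover $Z$. Indeed, for each $\mathbf x$ the vector $(\log|c_l(\mathbf x)|)_l$ lies in some maximal cone $\sigma$. For this cone all $|t_i|\le1$, so $a_\sigma\ge1/|A_0|$. The inequality $\max_\sigma a_\sigma\ge1/|A_0|$ passes to the closure.

For $\nu\in\{1,2\}$, call $\omega\in\mathbb T^k$ a *$\nu$-phase* of $\zeta$ if $(\zeta,\omega)$ is a limit of points $(\Phi(\mathbf x),\theta(\mathbf x))$ with $\mathbf x\in T_\nu$. A *phase* is a $1$-phase or a $2$-phase. We record three properties.

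- Every point of $Z_\nu$ has a $\nu$-phase, because $\mathbb T^k$ is compact.
- No $1$-phase is a $2$-phase, by Lemma 3.
- If $\omega$ is a phase of $\zeta\in Z^\sigma$, then $\zeta=G_\sigma(t(\zeta),\omega)$.

The dimension enters through the next lemma. It is an elementary form of the fact that a tropical compactification meets torus orbits in the expected dimension [18].

**Lemma 4.** *For each maximal cone $\sigma$, the functions $t_{d+1},\dots,t_k$ have no zero on $Z^\sigma$. Moreover, the set*
$$E^\sigma=\{\zeta\in Z^\sigma:t_1(\zeta)=\dots=t_d(\zeta)=0\}$$
*is finite.*

The parities in (5) were chosen for the following lemma.

**Lemma 5.** *If $\zeta\in Z^\sigma$ has two different phases $\omega$ and $\omega'$, then $\zeta\in E^\sigma$ and*
$$(\omega')^{\mu_i}=-\omega^{\mu_i}\quad(i\le d),\qquad(\omega')^{\mu_i}=\omega^{\mu_i}\quad(i>d).\tag{9}$$
*In particular, no point has more than two phases.*

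*Proof.* Put $\epsilon_i=(\omega'/\omega)^{\mu_i}$. The coordinates $\theta_l^2$ show that $\epsilon_i=\pm1$. If $t_i(\zeta)\ne0$, then $\omega^{-\mu_i}$ and $(\omega')^{-\mu_i}$ both equal $t_i(\zeta)/|t_i(\zeta)|$, so $\epsilon_i=1$. By Lemma 4, this applies to all $i>d$.

For $1\le j<d$, consider the coordinate of the third kind in (8) with $\alpha=\alpha_{j,\sigma}$. Together with (5), it gives
$$1=(\omega'/\omega)^{\alpha_{j,\sigma}}=\prod_i\epsilon_i^{\eta_j(v_i)}=\epsilon_j\epsilon_d.$$
Thus $\epsilon_1=\dots=\epsilon_d$. Since the $\mu_i$ form a basis and $\omega\ne\omega'$, this common value is $-1$. This proves (9), and it forces $t_i(\zeta)=0$ for all $i\le d$. ∎

**Proposition 1.** *Under the assumptions above, a function with $d-1$ roots separates $T_1$ from $T_2$.*

*Proof.* Let $E=Z_1\cap Z_2$. Each point of $E$ has a $1$-phase and a different $2$-phase. By Lemmas 4 and 5, $E$ lies in the finite set $\bigcup_\sigma E^\sigma$. It does not meet $\Phi(\mathbb R^r)$, because no coordinate in (6) vanishes on $\mathbb R^r$.

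Take $\zeta\in E\cap Z^\sigma$. By Lemma 5, it has exactly one $1$-phase $\omega$ and exactly one $2$-phase $\omega'$, and they satisfy (9). On $\mathbb C^n$ define
$$\ell=\sum_{i=1}^d\operatorname{Re}\big(\omega^{\mu_i}b_{\sigma,i}\big),\qquad B=\sum_{i=1}^d|b_{\sigma,i}|.$$
Then $\ell$ is a real linear form, and at a point $\Phi(\mathbf x)$ we have
$$\ell=\sum_{i=1}^d|b_{\sigma,i}|\,\operatorname{Re}\big((\omega/\theta(\mathbf x))^{\mu_i}\big).$$

If $\Phi(\mathbf x)\to\zeta$ with $\mathbf x\in T_1$, then $\theta(\mathbf x)\to\omega$, by compactness and uniqueness of the $1$-phase. All $d$ real parts in the last sum then tend to $1$. If instead $\mathbf x\in T_2$, they tend to $-1$, by (9). Passing to closures, we find an open neighbourhood $U$ of $\zeta$ such that
$$\ell\ge B/2\ \text{ on }Z_1\cap U,\qquad \ell\le-B/2\ \text{ on }Z_2\cap U.$$
The zero set of $B$ in $Z^\sigma$ is the finite set $E^\sigma$. After shrinking $U$, we therefore have $B>0$ on $(Z\cap U)\setminus\{\zeta\}$.

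Lemma 1 now gives a real polynomial $g$ on $\mathbb R^{2n}$ that separates $Z_1\setminus E$ from $Z_2\setminus E$. So $g\circ\Phi$ separates $T_1$ from $T_2$.

Finally, put $D=q_0\cdots q_{d-1}\prod_l(1+p_l^2)>0$. By (6), the real and imaginary parts of $D\Phi$ lie in $\mathbb R[\mathbf x,\sqrt{q_1},\dots,\sqrt{q_{d-1}}]$. Hence $D^{\deg g}\,(g\circ\Phi)$ is a separator with $d-1$ roots. ∎

**Theorem 1.** *Let $T_1,T_2\subseteq\mathbb R^r$ be disjoint closed semialgebraic sets, and let $d\ge1$ be an integer with $\min(\dim T_1,\dim T_2)\le d$. There is a function $h$ with $d-1$ roots such that $h\ge1$ on $T_1$ and $h\le-1$ on $T_2$.*

*Proof.* By symmetry, assume $\dim T_1\le d$. Write the Zariski closure $V$ of $T_1$ as the zero set of a polynomial $f\ge0$. By (F4) and Proposition 1, some $h'$ with $d-1$ roots separates $T_1$ from $T_2\cap V$. If one of these sets is empty, take a constant.

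On the closed set $C=\{\mathbf x\in T_2:h'(\mathbf x)\ge0\}$ we have $f>0$. By (F2), $(1+h')/f\le\rho^N$ on $C$ for some $N$. Put $h''=h'-\rho^Nf$. It equals $h'$ on $T_1$, is at most $-1$ on $C$, and is negative on $T_2\setminus C$. Applying (F2) to $1/h''$ on $T_1\cup T_2$ shows that $h=\rho^{N'}h''$ works for large $N'$. ∎

### 3.2 Interpolant between $\phi(\mathbf x,\mathbf y)$ and $\psi(\mathbf x,\mathbf z)$

For the formulas (3), put
$$T_1=\operatorname{cl}\{\mathbf x:\exists\mathbf y.\ \phi(\mathbf x,\mathbf y)\},\qquad T_2=\operatorname{cl}\{\mathbf x:\exists\mathbf z.\ \psi(\mathbf x,\mathbf z)\}.$$

**Theorem 2.** *Let $d\ge1$ be an integer with $\min(\dim T_1,\dim T_2)\le d$. The following are equivalent.*

1. *$T_1\cap T_2=\emptyset$.*
2. *$\phi$ and $\psi$ have an interpolant function with $d-1$ roots and a margin.*
3. *$\phi$ and $\psi$ have a continuous interpolant function with a margin.*

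*Proof.* The sets $T_1,T_2$ are semialgebraic by the Tarski–Seidenberg theorem, so Theorem 1 shows that the first statement implies the second. The second clearly implies the third. Given the third, continuity gives $h\ge1$ on $T_1$ and $h\le-1$ on $T_2$, so these sets are disjoint. ∎

**Remark 1.** The same proof allows strict inequalities in $\phi$ and $\psi$. Mere inconsistency of $\phi\wedge\psi$ is not enough, however. The formulas $xy\ge1\wedge y\ge0$ and $-x\ge0$ project to $x>0$ and $x\le0$, and no continuous function separates these sets. When the closures meet, an interpolant function without a margin may still exist. We do not treat that case.

The next example shows that the radicand cannot be fixed as in (1). The obstruction is the conflict between even and odd orders described in [1].

**Example 1.** In the plane, let
$$\phi=(y^2\ge1\wedge y^2\le x\le2y^2)\vee(y\ge1\wedge3y^2\le x\le4y^2),$$
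$$\psi=(y\le-1\wedge3y^2\le x\le4y^2).$$
The function $h=3y^5+(4y^2-x)^2\sqrt{1+y^2}$ satisfies $h\ge|y|^5$ on $\phi$ and $h\le(\sqrt2-3)|y|^5$ on $\psi$. So it is an interpolant function with one root and a margin.

No function of the form (1) is an interpolant function. To see this, substitute $x=uy^2$ with $1\le u\le4$ and $|y|\ge2$. Then
$$\sqrt{1+x^2+y^2}=uy^2\sqrt{1+(y^{-2}+y^{-4})/u^2}.$$
A separator of the form (1) would thus be a nonzero convergent Laurent series in $1/y$, with coefficients in $\mathbb R[u,1/u]$. Let $a(u)y^e$ be its leading term. A value $u\in[1,2]$ with $a(u)\ne0$ forces $e$ to be even. A value $u\in[3,4]$ with $a(u)\ne0$ forces $e$ to be odd.

## 4 Optimality of the Template

We give two pairs of sets in $\mathbb R^d$. By restriction to a coordinate subspace, the same lower bounds hold for $d$-dimensional sets in any $\mathbb R^r$ with $r\ge d$. Both proofs compare orderings compatible with one valuation, a standard method in separation problems [1, 2].

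Let $F$ be a field of characteristic $0$, and let $G$ be a subgroup of the lexicographically ordered group $\mathbb Q^n$. The Hahn field $F((G))$ consists of the series $\sum_{\gamma\in G}a_\gamma X^\gamma$ in which every nonempty subset of the support has a largest element. A nonzero series has a largest exponent $\deg$ and a leading coefficient $\operatorname{lc}$. We use three standard facts.

- A series whose degree lies in $2G$ and whose leading coefficient is a square is itself a square.
- The field $\mathbb R((\mathbb Q^n))$ is real closed.
- If $F$ is ordered and $\chi:G\to\{\pm1\}$ is a homomorphism, then $F((G))$ is ordered by declaring $a>0$ when $\chi(\deg a)\operatorname{lc}(a)>0$.

We write $\mathbf X=(X^{e_1},\dots,X^{e_n})$.

### 4.1 Number of Square Roots

Say that $h:S\to\mathbb R$ is *built with $m$ square roots* if there are functions $w_1,\dots,w_m\ge0$ on $S$ with
$$w_j^2=R_j(\mathbf x,w_1,\dots,w_{j-1}),\qquad h=R_{m+1}(\mathbf x,w_1,\dots,w_m).\tag{10}$$
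Here each $R_j$ is a quotient of real polynomials whose denominator does not vanish at these arguments for any $\mathbf x\in S$. This includes every function of the form (4).

**Theorem 3.** *Let $d\ge2$, $S=\{\mathbf x\in\mathbb R^d:x_i^2\ge1\text{ for all }i\}$, $T_1=[1,\infty)^d$ and $T_2=S\setminus T_1$. If a function built with $m$ square roots on $S$ separates the closed sets $T_1$ and $T_2$, then $m\ge d-1$.*

*Proof.* By transfer, (10) defines a separating function over $\mathbb R((\mathbb Q^d))$ as well. The point $\mathbf X$ satisfies the inequalities of $T_1$. Put $W_j=w_j(\mathbf X)$ and $\gamma_j=\deg W_j$, with $\gamma_j=0$ if $W_j=0$.

The group $G=\mathbb Z^d+\sum_j\mathbb Z\gamma_j$ is free of rank $d$. By induction, each $W_j$ lies in $\mathbb R((G))$. Indeed, $W_j^2$ lies in this field, and if it is nonzero it has degree in $2G$ and a positive leading coefficient. Hence also $h(\mathbf X)\in\mathbb R((G))$.

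Let $C$ be the group of homomorphisms $\chi:G\to\{\pm1\}$ with $\chi(\gamma_j)=1$ for all $j$. Then $|C|\ge2^{d-m}$. Each $\chi\in C$ acts as an $\mathbb R$-automorphism of $\mathbb R((G))$, multiplying the coefficient of $X^\gamma$ by $\chi(\gamma)$. It preserves the equations (10) and keeps every $W_j$ nonnegative. Therefore
$$h(\chi\mathbf X)=\chi\big(h(\mathbf X)\big).$$
Since $h(\mathbf X)>0$, this element has sign $\chi(\delta)$, where $\delta=\deg h(\mathbf X)$.

If $\chi\in C$ is nontrivial, then $\chi(e_i)=-1$ for some $i$. So $\chi\mathbf X$ satisfies the formula of $T_2$, which gives $\chi(\delta)=-1$. The homomorphism $C\to\{\pm1\}$, $\chi\mapsto\chi(\delta)$, is therefore injective. Hence $2^{d-m}\le2$. ∎

### 4.2 Number of Summands

Theorem 3 leaves open whether most of the $2^{d-1}$ products in (4) could be omitted. In the worst case none can, even if the radicands of the summands are unrelated.

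Let $d\ge2$ and $n=d-1$. Choose pairwise disjoint compact intervals $U_\iota$ of positive length, indexed by $\iota\in\{0,1\}^n$. In the variables $(u,x_1,\dots,x_n)$, define the disjoint closed sets
$$T_1=\bigcup_\iota\{u\in U_\iota,\ x_1^2\ge1,\dots,x_n^2\ge1,\ \mathbf x^\iota\ge1\},$$
$$T_2=\bigcup_\iota\{u\in U_\iota,\ x_1^2\ge1,\dots,x_n^2\ge1,\ \mathbf x^\iota\le-1\}.$$

**Theorem 4.** *Let $P_i,Q_i$ be real polynomials with $Q_i\ge0$ on $T_1\cup T_2$. If $h=\sum_{i=1}^sP_i\sqrt{Q_i}$ separates these sets, then $s\ge2^{d-1}$.*

*Proof.* We may assume that no $Q_i$ is the zero polynomial. Let $F$ be an algebraic closure of $\mathbb R(u)$, and put $K=F((\mathbb Z^n))$. For each $\iota$, order $\mathbb R(u)$ so that $u$ lies between the endpoints of $U_\iota$. Choose a real closure $F_\iota\subseteq F$ of this ordered field, and put $K_\iota=F_\iota((\mathbb Z^n))\subseteq K$.

Each $\epsilon\in\{\pm1\}^n$ orders $K_\iota$ through the character $\gamma\mapsto\epsilon^\gamma$. In this ordering, $(u,\mathbf X)$ satisfies the formula of $T_1$ if $\epsilon^\iota=1$, and that of $T_2$ otherwise. By transfer to the real closure, $Q_i(u,\mathbf X)$ is positive and $h(u,\mathbf X)$ has sign $\epsilon^\iota$.

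Positivity for all $\epsilon$ shows that $Q_i(u,\mathbf X)$ has degree $2\alpha_i\in2\mathbb Z^n$ and a leading coefficient that is positive in $F_\iota$. So it is a square in every $K_\iota$. Fix one square root $g_i\in K$. It has degree $\alpha_i$ and lies in every $K_\iota$. The positive square root for the pair $(\iota,\epsilon)$ is $\kappa_{i,\iota}\,\epsilon^{\alpha_i}g_i$, where $\kappa_{i,\iota}=\pm1$ is the sign of $\operatorname{lc}(g_i)$ in $F_\iota$.

For $\beta\in\{0,1\}^n$, let $V_\beta\subseteq K$ be the $F$-span of the elements $P_i(u,\mathbf X)g_i$ with $\alpha_i\equiv\beta\pmod2$. Let $D_\beta$ be the set of degrees of its nonzero elements. Neither $V_\beta$ nor $D_\beta$ depends on $\iota$. Series of different degrees are linearly independent, so
$$\sum_\beta|D_\beta|\le\sum_\beta\dim V_\beta\le s.\tag{11}$$

Now fix $\iota$. In the ordering given by $\epsilon$, the value of $h$ is $\sum_\beta\epsilon^\beta H_\beta$, where
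$$H_\beta=\sum_{\alpha_i\equiv\beta}\kappa_{i,\iota}P_i(u,\mathbf X)g_i\ \in\ V_\beta\cap K_\iota$$
does not depend on $\epsilon$. The $H_\beta$ are not all zero. Let $\gamma$ be the largest of their degrees, and let $b_\beta\in F_\iota$ be the coefficient of $X^\gamma$ in $H_\beta$.

By linear independence of characters, $b(\epsilon)=\sum_\beta\epsilon^\beta b_\beta$ is nonzero for some $\epsilon$. Whenever it is nonzero, it is the leading coefficient of the value of $h$, and so $\epsilon^{\iota+\gamma}b(\epsilon)>0$ in $F_\iota$. Summing over $\epsilon$ gives
$$0<\sum_\epsilon\epsilon^{\iota+\gamma}b(\epsilon)=2^nb_\beta,\qquad\text{where }\beta\equiv\iota+\gamma\pmod2.$$
For this $\beta$ we have $\gamma=\deg H_\beta\in D_\beta$.

Thus each of the $2^n$ vectors $\iota$ is congruent modulo $2$ to some $\beta+\gamma$ with $\gamma\in D_\beta$. By (11), $s\ge2^n$. ∎

Together with Theorem 1, this shows that the worst-case number of summands studied by Stengle [17] is exactly $2^{d-1}$ in $\mathbb R^d$.

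## 5 Sum-of-Squares Formulation

The *preordering* generated by finitely many polynomials consists of all sums of their products, including the empty product, with SOS coefficients. By the Krivine–Stengle Positivstellensatz [13, Thm. 2.2.1], a polynomial $f$ is positive wherever all generators are nonnegative if and only if $sf=1+s'$ for some $s,s'$ in the preordering.

As in [19], we represent roots by fresh variables. Let $q_1,\dots,q_m\in1+\Sigma[\mathbf x]$ and $\mathbf w=(w_1,\dots,w_m)$. For each disjunct $a$ of $\phi$ in (3), let $\mathcal P_a\subseteq\mathbb R[\mathbf x,\mathbf y,\mathbf w]$ be the preordering generated by the $f_{a,i}$, the $w_j$ and the polynomials $\pm(w_j^2-q_j)$. Define $\mathcal Q_b$ in the same way from $\psi$. For $H\in\mathbb R[\mathbf x,\mathbf w]$, consider the identities
$$\begin{aligned}s_a\,(H-1)&=1+s_a',&&s_a,s_a'\in\mathcal P_a,&&\text{for all }a,\\ \tau_b\,(-H-1)&=1+\tau_b',&&\tau_b,\tau_b'\in\mathcal Q_b,&&\text{for all }b.\end{aligned}\tag{12}$$

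**Theorem 5 (Soundness and Completeness).** *Let $T_1,T_2$ and $d$ be as in Theorem 2. If (12) holds, then $H(\mathbf x,\sqrt{q_1},\dots,\sqrt{q_m})$ is an interpolant function with a margin. Conversely, if $T_1\cap T_2=\emptyset$, then (12) has a solution with $m=d-1$ and suitable $q_j$.*

*Proof.* Evaluate (12) at a solution of a disjunct, with $w_j=\sqrt{q_j}$. Elements of the corresponding preordering are nonnegative there. So $H>1$ on $\phi$ and $H<-1$ on $\psi$.

Conversely, take $h$ from Theorem 2, written as in (4), and put $H=2\sum_Ih_I\prod_{j\in I}w_j$. Then $H-1$ and $-H-1$ are positive on the sets defined by the generators of $\mathcal P_a$ and $\mathcal Q_b$, respectively. The Positivstellensatz gives (12). ∎

**Remark 2.** The completeness theorem of [19] assumes both disjointness and closedness at infinity, and it perturbs the identities by some $\epsilon>0$. Theorem 5 needs none of this. On the other hand, the identities of [19] are linear in all unknowns, whereas (12) is bilinear. For fixed radicands and degree bounds, (12) is an SDP only after either $H$ or the multipliers $s_a,\tau_b$ have been fixed.

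## 6 Conclusions and Future Work

Two polynomial formulas whose projections have disjoint closures admit an analytic interpolant function with $d-1$ square roots and $2^{d-1}$ summands, where $d\ge1$ bounds the dimension of one projection. In the worst case, neither number can be lowered.

Our proof uses Weierstrass approximation and gives no bound on the degrees of the $h_I$. It also does not give an efficient way to choose the radicands. A practical rule for choosing them, and a complete certificate that is linear in the interpolant, remain to be found. Degree estimates for compact sets [12] and counterexample-guided methods [10, 11] may be useful starting points.

## References

1. F. Acquistapace, C. Andradas, F. Broglia. Separation of semialgebraic sets. *J. Amer. Math. Soc.* 12 (1999), 703–728.
2. C. Andradas, L. Bröcker, J. M. Ruiz. *Constructible Sets in Real Geometry.* Springer, 1996.
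3. G. Averkov, L. Bröcker. Minimal polynomial descriptions of polyhedra and special semialgebraic sets. arXiv:1002.0921.
4. G. M. Bergman. The logarithmic limit-set of an algebraic variety. *Trans. Amer. Math. Soc.* 157 (1971), 459–469.
5. J. Bochnak, M. Coste, M.-F. Roy. *Real Algebraic Geometry.* Springer, 1998.
6. L. Bröcker. On basic semialgebraic sets. *Exposition. Math.* 9 (1991), 289–334.
7. D. Cox, J. Little, H. Schenck. *Toric Varieties.* AMS, 2011.
8. L. Dai, B. Xia, N. Zhan. Generating non-linear interpolants by semidefinite programming. CAV 2013.
9. T. Gan, B. Xia, B. Xue, N. Zhan, L. Dai. Nonlinear Craig interpolant generation. CAV 2020.
10. M. Chen, J. Wang, J. An, B. Zhan, D. Kapur, N. Zhan. NIL: Learning nonlinear interpolants. CADE 2019.
11. D. Jovanović, B. Dutertre. Interpolation and model checking for nonlinear arithmetic. CAV 2021.
12. M. Korda, J.-B. Lasserre, A. Lazarev, V. Magron, S. Naldi. Urysohn in action: separating semialgebraic sets by polynomials. arXiv:2207.00570.
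13. M. Marshall. *Positive Polynomials and Sums of Squares.* AMS, 2008.
14. D. Plaumann, C. Scheiderer. Toric completions and bounded functions on real algebraic varieties. arXiv:1507.03034.
15. K. L. McMillan. Interpolation and SAT-based model checking. CAV 2003.
16. T. Mostowski. Some properties of the ring of Nash functions. *Ann. Scuola Norm. Sup. Pisa* 3 (1976), 245–266.
17. G. Stengle. A lower bound for the complexity of separating functions. *Rocky Mountain J. Math.* 14(4) (1984).
18. J. Tevelev. Compactifications of subvarieties of tori. *Amer. J. Math.* 129 (2007), 1087–1104.
19. H. Wu, J. Wang, B. Xia, X. Li, N. Zhan, T. Gan. Nonlinear Craig interpolant generation over unbounded domains by separating semialgebraic sets. arXiv:2407.00625.

## Appendix A. Omitted Proofs

### Proof of Lemma 1

Let $Z=Z_1\cup Z_2$, and let $\ell_\zeta$ be the local separator at $\zeta\in E$. On the intersection of $Z$ with a small closed ball around $\zeta$, the only possible zero of $\ell_\zeta$ is $\zeta$. By (F3), on that intersection
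$$\|y-\zeta\|^L\le C|\ell_\zeta(y)|.$$
We may use the same integer $L\ge1$ and the same $C$ for all $\zeta\in E$.

By the Chinese remainder theorem, there is a polynomial $g_0$ with $g_0-\ell_\zeta=O(\|y-\zeta\|^{L+1})$ at each $\zeta\in E$. The polynomial $\Delta=\prod_{\zeta\in E}\|y-\zeta\|^{2L}$ is also $O(\|y-\zeta\|^{L+1})$ there. Hence, near $E$,
$$g_0\ge\Delta\ \text{ on }Z_1\setminus E,\qquad g_0\le-\Delta\ \text{ on }Z_2\setminus E.$$
If $E$ is empty, take $g_0=0$ and $\Delta=1$.

Define $f:Z\to\mathbb R$ by
$$f=\begin{cases}\max(0,\ 1-g_0/\Delta)&\text{on }Z_1\setminus E,\\ \min(0,\ -1-g_0/\Delta)&\text{on }Z_2\setminus E,\\ 0&\text{on }E.\end{cases}$$
This function vanishes near $E$ and is therefore continuous on $Z$. By the Weierstrass theorem, some polynomial $g_1$ satisfies $|g_1-f|\le1/2$ on $Z$. Then $g=g_0+\Delta g_1$ satisfies $g/\Delta\ge1/2$ on $Z_1\setminus E$ and $g/\Delta\le-1/2$ on $Z_2\setminus E$. ∎

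### Proof of Lemma 2

The hyperplanes $\gamma^\perp$, $\gamma\in\Gamma$, cut $\mathbb R^k$ into pointed rational cones. The resulting fan is projective, as the function $\sum_\gamma|\langle\gamma,\cdot\rangle|$ shows. Every refinement of it satisfies (a).

Any fan can be made unimodular by finitely many star subdivisions [7, Thm. 11.1.9]. A star subdivision induces a projective toric morphism [7, Prop. 11.1.6], so it preserves projectivity of the fan. Let $\mathcal F$ be a projective unimodular refinement obtained in this way.

Now take the barycentric subdivision of $\mathcal F$. That is, star subdivide at the sum of the generators of each cone, in order of decreasing dimension. The result is projective. Its maximal cones are generated by
$$v_i=u_1+\dots+u_i\qquad(i\in[k]),$$
where $u_1,\dots,u_k$ are the generators of a maximal cone of $\mathcal F$ in some order. So it is unimodular.

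Give $v_i$ the colour $i$. This is well defined, since $i$ is the dimension of the cone of $\mathcal F$ that contains $v_i$ in its relative interior. Property (b) follows.

For (c), suppose $\langle\gamma,v_i\rangle=0$ with $\gamma\in\Gamma$. The numbers $\langle\gamma,u_1\rangle,\dots,\langle\gamma,u_i\rangle$ have the same weak sign and sum to zero, so all of them vanish. Thus $v_i\in W$ implies $u_1,\dots,u_i\in W$, and $i\le\dim W$. ∎

### Proof of Lemma 4

Fix $\zeta\in Z^\sigma$ and put
$$J=\{i:t_i(\zeta)=0\},\qquad \Lambda=\{\gamma\in\mathbb Z^k:\langle\gamma,v_i\rangle=0\text{ for all }i\in J\}.$$
Define a homomorphism $\xi:\Lambda\to\mathbb C^*$ by $\xi(\gamma)=\prod_{i\notin J}t_i(\zeta)^{\langle\gamma,v_i\rangle}$.

*Step 1: the limiting relations.* For $|I|=d+1$, write $R_I(c)=\sum_\beta\lambda_\beta c^\beta$ with all $\lambda_\beta\ne0$. Choose an exponent $\alpha$ that maximizes $\langle\alpha,v_1+\dots+v_k\rangle$. For any exponent $\beta$, the numbers $\langle\alpha-\beta,v_i\rangle$ have the same weak sign by Lemma 2(a), and their sum is nonnegative. So they are all nonnegative.

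By (7), $c^{-\alpha}R_I(c)$ is therefore a polynomial in $t$. It vanishes at $t(\mathbf x)$ for every $\mathbf x\in S$, and hence at $t(\zeta)$. This gives
$$\sum_{\beta:\ \alpha-\beta\in\Lambda}\lambda_\beta\,\xi(\alpha-\beta)=0.\tag{13}$$

*Step 2: $J\subseteq[d]$.* The term $\beta=\alpha$ of (13) is nonzero, so the sum has another term. Thus some $\gamma_I\in\Gamma\cap\Lambda$ is supported in $I$. Let $W=\bigcap_I\gamma_I^\perp$.

A subspace of dimension greater than $d$ projects onto $\mathbb R^I$ for some $I$ with $|I|=d+1$. The vector $\gamma_I$ rules this out for $W$, so $\dim W\le d$. For $i\in J$ we have $v_i\in W$, and Lemma 2(c) gives $i\le d$. This proves the first assertion.

*Step 3: $t$ takes finitely many values on $E^\sigma$.* For $\zeta\in E^\sigma$ we have $J=[d]$. So $\Lambda$ has the basis $\mu_{d+1},\dots,\mu_k$ and does not depend on $\zeta$.

Choose $I_0\subseteq[k]$ of size $d$ such that the rows indexed by $I_0$ of the matrix $(v_1\ \cdots\ v_d)$ are independent. For $l\notin I_0$, the elements of $\Lambda$ supported in $I_0\cup\{l\}$ form an infinite cyclic group $\mathbb Z\delta_l$, and the $l$-th entry of $\delta_l$ is nonzero.

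For $I=I_0\cup\{l\}$, equation (13) says that $\xi(\delta_l)$ is a root of a nonzero univariate Laurent polynomial that does not depend on $\zeta$. So each $\xi(\delta_l)$ has finitely many possible values. The $k-d$ vectors $\delta_l$ are independent and hence generate a subgroup of finite index in $\Lambda$. There are therefore finitely many possibilities for $\xi$, and so for the numbers $t_i(\zeta)=\xi(\mu_i)$ with $i>d$.

*Step 4: each value of $t$ comes from finitely many points.* Let $\omega$ be a phase of $\zeta$, and take a sequence in $S$ along which $(\Phi,\theta)\to(\zeta,\omega)$. Since $e_l\in\Gamma$, Lemma 2(a) and (7) show that $c_l$ or $1/c_l$ is a monomial in $t$ with nonnegative exponents. So $c_l$ converges in $\mathbb C\cup\{\infty\}$ to a limit determined by $t(\zeta)$.

Recall that $\operatorname{Im}c_l=1$. If the limit is finite, it is nonzero and determines $\omega_l$. If it is infinite, then $\omega_l=\pm1$. Thus $t(\zeta)$ leaves at most $2^k$ possibilities for $\omega$, and hence for $\zeta=G_\sigma(t(\zeta),\omega)$. With Step 3, this shows that $E^\sigma$ is finite. ∎
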